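# On Superconvergence of Discrete Schemes for the Squared-Error Rate-Distortion Function of Vector Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate-distortion function of a source in $\mathbb R^d$ is usually computed by confining the reproduction to a grid of step $h$, with $n\asymp h^{-d}$ nodes. The available error bounds, $O(h)$ and $O(h^2)$, ignore the position of the grid. We show that, under squared error and at positive rate, the position can change the order of convergence. For a bounded source with a density, let $q$ be the largest number of directions in which the covariance of the optimal backward channel lies below the water level. A randomly rotated and shifted grid has error $o(h^2)$ in probability exactly when $q<d$. For $q\ge1$ its error is at least of order $n^{-2/q}$. This order is attained, up to logarithms, when the optimal reproduction has a density bounded below on compact analytic manifolds of codimension $q$. If the source is also isotropic and $d\ge2$, a random shift and one extra node give error at most $n^{-2}$, up to logarithms, with high probability. For Gaussian sources with variances on both sides of the water level and none at it, the order of the error is governed by Diophantine properties of the active eigenspace.

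## I. Introduction

The rate-distortion (RD) function gives the least rate at which a source can be described with a prescribed distortion [1], [2]. For finite alphabets it is computed by the Blahut-Arimoto (BA) algorithm [3], [4]. For a continuous source one first restricts the reproduction to finitely many nodes. The resulting error is also the rate lost by codes whose letters must be nodes [5].

Chen, Wu, Zhang, Wu and Wu [6] proved that uniform-grid schemes converge. For bounded sources they obtained the error bound $O(h)$ and deduced that BA reaches accuracy $\varepsilon$ in $O(M|\log\varepsilon|/\varepsilon^{d+1})$ operations, where $M$ is the number of integration nodes for the source. Under squared error, the objective is a negative Gaussian-mixture log-likelihood. Bounds of order $h^2$ are known in that setting [7], [8] and in semi-infinite programming [9].

These bounds see the grid only through its step. A cubic grid also has an offset and an orientation, and both can be changed at no cost. **Does the position of the grid affect the order of convergence?** We have not found this question in the RD literature.

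The question matters because a vector source can have its optimal reproduction on a curve or a surface. A typical grid misses a given point by about $h$, but comes much closer to some points of a surface. Our main observation is that a polylogarithmic number of such close nodes suffices to reproduce the optimal value very accurately. The discrete problem uses these nodes without being told where they are.

All results concern squared error and positive rate. "Bounded" means compactly supported with a density, and "random" means randomly rotated and shifted. We write $\tilde O$ for bounds up to logarithmic factors.

1. For every bounded source with $q\ge1$, the error of a random grid lies, in probability, between the orders $h^{2d/q}$ and $h^{4d/(d+q)}$. The upper bound becomes $h^{5/2}$ for $(d,q)=(2,1)$ and gains a logarithm for $(3,1)$. These exponents are best possible, the upper ones as bounds on the mean error (Theorem 1 and Section V).
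2. If the optimal reproduction of a bounded source has a density bounded below on compact analytic manifolds of dimension at least $k\ge1$, a random grid has error $\tilde O(n^{-2/(d-k)})$ with high probability (Theorem 2).
3. For a bounded isotropic source with $d\ge2$, a randomly shifted grid together with the origin has error $\tilde O(h^{2d})$ with high probability. The BA operation count drops to $\tilde O(M\varepsilon^{-3/2})$. For $d\ge3$ the centered grid has error $O(h^4)$. Both exponents are sharp under a nondegeneracy condition (Theorem 3 and Corollary 2).
4. For a nonsingular Gaussian source with $k$ variances above the water level and $d-k$ below it, $1\le k<d$, a random grid of sufficient radius has error of exact order $(h^{2d}\log^k(1/h))^{1/(d-k)}$ in probability. We also give two-sided bounds on the shift-averaged error for every orientation (Theorem 4 and Corollary 1).

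Several tools come from earlier work. The analyticity argument for the support appears in [10], [11], and concentric optimal supports appear in channel capacity [12]. Rose [11] used the conditional covariance to locate phase transitions. Computing the variance of a lattice count by Parseval's identity goes back to Kendall [13]; see [14] for random rotations and [15] for thin annuli. We use the standard duality argument for positive quadrature, as in [16], and a variant of the lattice Gaussian distribution [17].

Section II sets up the problem. Section III treats general bounded sources. Section IV gives the sharper rates and the complexity estimate. Section V contains examples, and Section VI concludes.

## II. Preliminaries

### A. The Continuous RD Problem

Let $X\sim p$ take values in $\mathbb R^d$, and let $|\cdot|$ be the Euclidean norm. Fix a slope $\beta>0$, and call $\theta=1/(2\beta)$ the *water level*. For a probability measure $r$, put

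$$Z_r(x)=\int e^{-\beta|x-y|^2}dr(y),\qquad f_\beta(r)=-\int\log Z_r\,dp .$$

Let $r^*$ minimize $f_\beta$, with value $f^*$. Let $D=\partial_bf_b(r^*)|_{b=\beta}$ be the corresponding distortion. The function $F(r,b)=f_b(r)-bD$ is concave in $b$, and

$$R(D)=\sup_{b\ge0}\min_rF(r,b)=F(r^*,\beta).$$

We assume $R(D)>0$, so that $r^*$ is not a point mass.

Define

$$g(y)=1-\int\frac{e^{-\beta|x-y|^2}}{Z_{r^*}(x)}\,dp(x),\qquad d\Pi_y(x)=\frac{e^{-\beta|x-y|^2}\,dp(x)}{(1-g(y))Z_{r^*}(x)} .$$

The Kuhn-Tucker conditions [2] say that $r^*$ is optimal if and only if $g\ge0$ on $\mathbb R^d$. In that case $g=0$ on $\operatorname{supp}r^*$, where $\Pi_y$ is the optimal backward channel. At a point of the support we have $\nabla g=0$, and differentiation gives the Hessian

$$H(y)=\theta^{-2}\big(\theta I-\operatorname{Cov}\Pi_y\big)\succeq0. \tag{1}$$

We set

$$q=\max_{y\in\operatorname{supp}r^*}\operatorname{rank}H(y).$$

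For a Gaussian source, $q$ is the number of variances below the water level.

### B. Discretization of the Continuous RD Problem

For a step $h$, a rotation $Q$ and a shift $u\in[0,1)^d$, the nodes are

$$G=hQ(\mathbb Z^d+u)\cap\{|y|\le L\}.$$

The grid is *random* if $Q$ is Haar distributed and $u$ is uniform and independent of $Q$. A *bounded source* has a density and is supported in $\{|x|\le L-1\}$, with $L$ fixed. Then $n=\#G\asymp h^{-d}$.

The fixed-slope and fixed-distortion schemes of [6] have errors

$$\Delta=\min_{r(G)=1}f_\beta(r)-f^*,\qquad \bar\Delta=\sup_{b\ge0}\min_{r(G)=1}F(r,b)-R(D).$$

Clearly $0\le\Delta\le\bar\Delta$. We prove lower bounds for $\Delta$ and upper bounds for $\bar\Delta$, so each bound holds for both schemes. We also use the classical identity [3]

$$\min_{r(G)=1}f_\beta(r)=\min_{P_{Y|X}:\,Y\in G}\big\{I(X;Y)+\beta\,\mathbb E|X-Y|^2\big\}. \tag{2}$$

### C. Notations and Tools from Lattice Theory

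Positive constants $c,C$ may change from line to line. They may depend on $p,\beta,d$ and, for bounded sources, on $L$. They never depend on $h,Q,u$. All statements are for sufficiently small $h$.

We use two published results.

**(T1)** [18] If every nonzero vector in the dual of a lattice $\Lambda\subset\mathbb R^d$ has length at least $1$, then every point of $\mathbb R^d$ is within distance $d$ of $\Lambda$.

**(T2)** [19], [20]; see [21, Sec. 1.4]. There is $\alpha>0$ such that, for large integers $N\not\equiv0,4,7\pmod 8$, every unit vector in $\mathbb R^3$ is within $CN^{-\alpha}$ of some $m/\sqrt N$ with $m\in\mathbb Z^3$ and $|m|^2=N$.

Let $P$ be an orthogonal projection of rank $k$, with $1\le k<d$. A uniform unit vector $\omega$ satisfies $\mathbb P(|P\omega|\le t)\le Ct^k$. A union bound therefore gives

$$\mathbb P\big(\exists m\in\mathbb Z^d:\ 0<|m|\le s,\ |PQm|\le t\big)\le C\sum_{0<|m|\le s}\frac{t^k}{|m|^k}\le Ct^ks^{d-k}. \tag{3}$$

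## III. Convergence Rate for General Bounded Sources

We begin with two lemmas that reduce the error to the values of $g$ on the grid.

**Lemma 1.** For a bounded source, $r^*$ exists, is unique, and is supported in $\{|y|\le L-1\}$.

*Proof.* Projecting an outside point $y$ onto this ball strictly decreases $|x-y|$ for every $x$ in the ball. This gives the support claim, and existence follows from weak compactness. By strict convexity of $-\log$, two minimizers have the same $Z_r$ on a set of positive Lebesgue measure. Since $Z_r$ is real analytic, they have the same $Z_r$ everywhere. Taking Fourier transforms shows that they coincide. ∎

Define

$$\|r-r^*\|=\sup\Big|\int|x-y|^{2j}e^{-b|x-y|^2}\,d(r-r^*)(y)\Big|,$$

where the supremum is over $|x|\le L$, $b\in[\beta/2,2\beta]$ and $j\in\{0,1,2\}$.

**Lemma 2.** For a bounded source the following hold, also when the origin is added to $G$.

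(a) If $U$ is a fixed open ball centered in $\operatorname{supp}r^*$, then $\Delta\ge\frac12r^*(U)\min_{G\cap U}g$.

(b) If $r(G)=1$ and $\|r-r^*\|$ is sufficiently small, then
$$\bar\Delta\le\int g\,dr+C\|r-r^*\|^2 .$$

*Proof.* With $T=Z_r/Z_{r^*}$, Fubini's theorem gives

$$f_\beta(r)-f^*=\int g\,dr+\int(T-1-\log T)\,dp. \tag{4}$$

Both integrands are nonnegative.

(a) Rounding $r^*$ to the nearest nodes shows that $\Delta\to0$ uniformly in $Q,u$. By compactness and Lemma 1, the discrete minimizers converge weakly to $r^*$ along every sequence of grids with $h\to0$. For small $h$ they therefore give $U$ mass at least $r^*(U)/2$. Now apply (4).

(b) Write $\delta=\|r-r^*\|$. Since $Z_{r^*}$ is bounded below on $\operatorname{supp}p$, the last integral in (4) is at most $C\delta^2$.

We have $\partial_bF(r^*,\beta)=0$. Also, $-\partial_b^2F(r^*,b)$ is the $p$-average of the variance of $|x-Y|^2$, where $Y$ has law proportional to $e^{-b|x-y|^2}dr^*(y)$. This variance is positive for $x$ outside a hyperplane, because $r^*$ has at least two support points. Hence $\partial_b^2F(r^*,b)\le-2c$ on $[\beta/2,2\beta]$.

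Replacing $r^*$ by $r$ changes both derivatives by $O(\delta)$. For small $\delta$ we thus have $|\partial_bF(r,\beta)|\le C\delta$, and $\partial_b^2F(r,b)\le-c$ on the interval. The concave function $F(r,\cdot)$ then attains its maximum inside the interval, and this maximum is at most $F(r,\beta)+C\delta^2$. ∎

**Theorem 1.** Consider a bounded source and a random grid.

(a) If $q\ge1$, then $\mathbb P(\Delta\le t\,h^{2d/q})\le Ct^{q/2}$ for all $t>0$.

(b) We have
$$\mathbb E\bar\Delta\le C\begin{cases}h^{5/2},&(d,q)=(2,1),\\ h^3\log(1/h),&(d,q)=(3,1),\\ h^{4d/(d+q)},&\text{otherwise.}\end{cases}$$

In particular, either error is $o(h^2)$ in probability if and only if $q<d$.

*Proof.* **We first prove the lower bound.** Choose $y_0\in\operatorname{supp}r^*$ with $\operatorname{rank}H(y_0)=q$. On a small ball $U$ around $y_0$, the function $g$ is uniformly strongly convex on every slice parallel to the range of $H(y_0)$. If $y,y'$ lie in one slice and $g(y),g(y')\le\varepsilon$, then

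$$0\le g\big((y+y')/2\big)\le\varepsilon-c|y-y'|^2 .$$

Thus $\operatorname{vol}\{y\in U:g(y)\le\varepsilon\}\le C\varepsilon^{q/2}$. For any $Q$, a uniform shift puts on average $h^{-d}\operatorname{vol}(E)$ grid points in a set $E$. Lemma 2(a) yields

$$\mathbb P(\Delta\le\varepsilon)\le h^{-d}\operatorname{vol}\{y\in U:g(y)\le C\varepsilon\}, \tag{5}$$

which proves (a).

**Next, we reduce the upper bound to rounding one point.** For $y\in\operatorname{supp}r^*$, let

$$e(y)=\min_\pi\sum_{z\in G}\pi(z)\big(g(z)+|z-y|^4\big),$$

where $\pi$ ranges over probability vectors on $G$ with mean $y$. The vertices of a grid cube containing $y$ give $e(y)\le Ch^2$.

This linear program has finitely many bases, so a minimizer $\pi_y$ can be chosen measurably. Put $r=\int\pi_y\,dr^*(y)$. Since $\pi_y$ has mean $y$, Taylor's formula and the Cauchy-Schwarz inequality give

$$\|r-r^*\|^2\le C\int e\,dr^*\le Ch^2 .$$

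By Lemma 2(b), $\bar\Delta\le C\int e\,dr^*$. It remains to bound $\mathbb Ee(y)$ uniformly in $y$. The case $q=d$ is already settled.

**Finally, we round along the kernel of the Hessian.** For $a\in\ker H(y)$, the cubic Taylor term of $g(y+a)$ vanishes because $g\ge0$. Hence $g(y+a)\le C|a|^4$. Also $|\nabla g(y+a)|\le C|a|^2$. For small $a\in\ker H(y)$ and small $v$, it follows that

$$g(y+a+v)\le C(|a|^4+|v|^2). \tag{6}$$

If $q=0$, the cube vertices now give $e(y)\le Ch^4$.

Let $1\le q<d$, and let $P$ project onto a $(d-q)$-dimensional subspace of $\ker H(y)$. For $0<\eta\le\sqrt h$, set $B=\eta^{-1}P+\eta^{-2}(I-P)$. The dual of $BhQ\mathbb Z^d$ consists of the vectors $B^{-1}Qm/h$. If such a vector has length less than $1$, then $|PQm|\le h/\eta$ and $|m|\le h/\eta^2$. By (3), a nonzero one exists with probability at most $Ch^d\eta^{-(d+q)}$.

Suppose there is none. Then $By$ is in the convex hull of the points of $BG$ within distance $3d$ of it. Otherwise some unit vector $\omega$ would satisfy $\omega\cdot(Bz-By)<0$ for all these points, whereas (T1) supplies a point within distance $d$ of $By+2d\omega$.

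The nodes $z$ in this convex combination satisfy $|P(z-y)|\le3d\eta$ and $|(I-P)(z-y)|\le3d\eta^2$. By (6), $e(y)\le C\eta^4$. Integrating the tail bound with $\varepsilon=\eta^4$ gives

$$\mathbb Ee(y)\le C\int_0^{h^2}\min\{1,h^d\varepsilon^{-(d+q)/4}\}\,d\varepsilon .$$

The cases $d+q=3$, $d+q=4$ and $d+q>4$ give the three bounds in (b). ∎

## IV. Sharp Rates and Algorithm Complexity

### A. Reproductions Supported on Manifolds

The rounding above uses only nodes near each point. When the support is a manifold, we can use nodes that are farther apart and much closer to the manifold. The following lemma supplies them.

**Lemma 3.** Let $\Phi$ be a smooth embedding of a neighborhood of $[-1,1]^\kappa$ into $\mathbb R^d$, where $1\le\kappa<d$. Let $K$ be a subcube of sufficiently small side $\delta$, and let $0<w\le h$. For random $Q,u$, the probability that $hQ(\mathbb Z^d+u)$ has no point within distance $w$ of $\Phi(K)$ is at most $C_\Phi h^d\delta^{-\kappa}w^{\kappa-d}$.

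*Proof.* Let $\chi$ be a smooth probability density supported in $K$, with derivatives of order $j$ bounded by $C_j\delta^{-\kappa-j}$. Let $\nu$ be the image of $\chi(t)\,dt$ under $\Phi$.

**We first show that, for a uniform unit vector $\omega$ and $s>0$,**

$$\mathbb E|\hat\nu(s\omega)|^2\le C(\delta s)^{-\kappa}. \tag{7}$$

The function $J(x)=\mathbb Ee^{i\omega\cdot x}$ is radial, bounded by $1$, and satisfies $-\nabla^2J=J$, where $\nabla^2$ is the Laplacian. The left side of (7) equals

$$\iint J\big(s(\Phi(t')-\Phi(t))\big)\chi(t)\chi(t')\,dt\,dt'.$$

Write $t'=t+\tau v$ with $|v|=1$, and put

$$\sigma=|\Phi(t+\tau v)-\Phi(t)|=\tau\Big|\int_0^1\Phi'(t+\lambda\tau v)v\,d\lambda\Big| .$$

For small $\tau\ge0$, the last factor is smooth and bounded below. We may therefore use $\sigma$ as the radial variable, and $\tau/\sigma$ is smooth with derivatives bounded uniformly in $t,v$. Define

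$$a(\sigma)=\iint\chi(t)\chi(t+\tau v)(\tau/\sigma)^{\kappa-1}\,\partial_\sigma\tau\;dt\,dv .$$

The left side of (7) is then a constant multiple of

$$\int_{\mathbb R^d}J(sx)\,|x|^{\kappa-d}a(|x|)\,dx .$$

Here $a$ vanishes for $\sigma\ge C\delta$ and $|a^{(j)}|\le C_j\delta^{-\kappa-j}$. Consequently $|a^{(j)}(\sigma)|\le C_j\delta^{-\kappa}\sigma^{-j}$.

Split the integral with a smooth cutoff at $|x|\asymp1/s$. The inner part is at most $C(\delta s)^{-\kappa}$. In the outer part, use $J(sx)=(-s^{-2}\nabla_x^2)^dJ(sx)$ and integrate by parts. This bounds it by

$$Cs^{-2d}\delta^{-\kappa}\int_{|x|\ge1/s}|x|^{\kappa-3d}dx\le C(\delta s)^{-\kappa},$$

and proves (7).

**Next, we count grid points.** Let $\zeta$ be a smooth probability density supported in the unit ball. Put $\varphi=\nu*\big(w^{-d}\zeta(\cdot/w)\big)$ and

$$W=h^d\sum_{m\in\mathbb Z^d}\varphi\big(hQ(m+u)\big).$$

For each $Q$, the mean of $W$ over $u$ is $1$. Parseval's identity and (7) give

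$$\mathbb E(W-1)^2=\sum_{m\ne0}\mathbb E\Big|\hat\varphi\Big(\frac{2\pi Qm}h\Big)\Big|^2\le C\sum_{m\ne0}\Big(\frac h{\delta|m|}\Big)^{\kappa}\Big(1+\frac{w|m|}h\Big)^{-2d}\le C\frac{h^d}{\delta^\kappa w^{d-\kappa}} .$$

On the event in the lemma, $W=0$. Chebyshev's inequality completes the proof. ∎

For $k\ge1$, call a measure *$k$-regular* if it is a finite sum of image measures $\Phi_\#\mu$ of the following kind:

- $\Phi$ is a real-analytic embedding of a neighborhood of $[-1,1]^\kappa$, with $k\le\kappa<d$;
- $\mu$ is a finite measure on the cube that dominates a positive multiple of Lebesgue measure.

A measure with density bounded below on a compact analytic $k$-dimensional submanifold, $k<d$, is $k$-regular. To see this, cover the manifold by finitely many cube charts and divide by the multiplicity of the cover.

**Theorem 2.** Suppose that the source is bounded and $r^*$ is $k$-regular. There is $A=A(d)$ such that a random grid satisfies

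$$\bar\Delta\le h^{2d/(d-k)}\log^A(1/h)$$

with probability tending to one as $h\to0$. If $q=d-k$, the exponent of $h$ is sharp.

*Proof.* Consider one piece $\Phi_\#\mu$. The functions

$$t\mapsto|x-\Phi(t)|^{2j}e^{-b|x-\Phi(t)|^2}$$

that enter $\|\cdot\|$ extend holomorphically, with a uniform bound, to a fixed complex neighborhood of the cube. Truncate their Chebyshev series at degree $\ell=\lceil C\log(1/h)\rceil$ in each variable. For $C$ large, the uniform error is at most $h^d$.

Partition the cube into subcubes $K_i$ of side $\delta\asymp\ell^{-2d}$, with $\delta\ell^{2d}$ sufficiently small.

**We first show that any points $t_i\in K_i$ carry nonnegative weights that integrate all polynomials of this degree exactly against $\mu$.** Otherwise, Farkas' lemma gives such a polynomial $\phi$ with $\phi(t_i)\ge0$ for all $i$ and $\int\phi\,d\mu<0$. Normalize it so that $\max|\phi|=1$ on the cube.

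Markov's polynomial inequality bounds each partial derivative by $\ell^2$, so $\phi\ge-\kappa\ell^2\delta>-1$. Hence $\max\phi=1$, and $\phi\ge1/2$ on a set of volume at least $(2\kappa\ell^2)^{-\kappa}$. Since $2\kappa+2\le2d$,

$$\int\phi\,d\mu\ge c\ell^{-2\kappa}-C\ell^2\delta>0,$$

a contradiction.

**Next, we move the quadrature to the grid.** Let $h^d\le w\le h$, and suppose that

$$\text{every }\Phi(K_i)\text{, in every piece, is within distance }w\text{ of a node }z_i. \tag{8}$$

Choose $t_i\in K_i$ with $|z_i-\Phi(t_i)|\le w$, and place the weight of $t_i$ at $z_i$. Summing over the pieces gives a probability measure $r$ on $G$ with $\|r-r^*\|\le C(w+h^d)$. Since $g$ and $\nabla g$ vanish at $\Phi(t_i)$, we have $g(z_i)\le Cw^2$. By Lemma 2(b), condition (8) therefore implies $\bar\Delta\le Cw^2$.

By Lemma 3 and a union bound, (8) fails with probability at most

$$Ch^d\delta^{-2d}w^{k-d}\le Ch^dw^{k-d}\log^{4d^2}(1/h).$$

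Take $w^{d-k}=h^d\log^{4d^2+1}(1/h)$ to obtain the bound. Sharpness follows from Theorem 1(a). ∎

### B. Isotropic Sources

A source is *isotropic* if its law is invariant under all orthogonal maps. For such sources the upper bounds need no assumption on $r^*$, and the grid need not be rotated.

**Theorem 3.** Let the source be bounded and isotropic, with $d\ge2$, and let $Q=I$.

(a) If $u$ is uniform and the origin is added to $G$, then $\bar\Delta\le h^{2d}\log^A(1/h)$ with probability tending to one.

(b) If $u=0$ and $d\ge3$, then $\bar\Delta\le Ch^4$.

(c) Suppose that $H(y_0)\ne0$ at some $y_0\in\operatorname{supp}r^*$ with $\rho=|y_0|>0$. Then the grid in (a) satisfies $\mathbb P(\Delta\le th^{2d})\le C\sqrt t$, and the grid in (b) satisfies
$$\Delta\ge c\,h^4\operatorname{dist}(\rho^2/h^2,\mathbb Z)^2 .$$

*Proof.* By uniqueness, $r^*$ is isotropic. Hence $g$ is radial. It is also real analytic and tends to $1$ at infinity, so it vanishes at only finitely many radii. Thus $r^*$ is a finite mixture of uniform measures on spheres, possibly with an atom at the origin.

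(a) Keep the atom at the origin, and apply the proof of Theorem 2 to the spheres, with $k=d-1$. By isotropy the error does not depend on $Q$, so the conclusion for random $Q$ holds for $Q=I$.

(b) The origin is a node, so it suffices to verify (8) with $w=Ch^2$. Let $y$ lie on a support sphere of radius $\rho>0$. After permuting coordinates, write $y=(y',y'')$ with $y'\in\mathbb R^3$ and $|y'|\ge\rho/\sqrt d$. Round $y''/h$ to an integer vector $m''$, and choose $N\equiv1\pmod4$ with

$$\big|N+|m''|^2-\rho^2/h^2\big|\le2 .$$

Then $\sqrt N=|y'|/h+O(1)$. By (T2), there is $m'\in\mathbb Z^3$ with $|m'|^2=N$ whose direction is within $Ch^{2\alpha}$ of that of $y'$. The node $z=h(m',m'')$ satisfies

$$\big||z|^2-\rho^2\big|\le2h^2,\qquad|z-y|\le C(h+h^{2\alpha}).$$

Take $y$ to be the image of the center of $K_i$. The set $\Phi(K_i)$ contains a spherical cap of radius $c\delta$ around $y$, and $\delta$ is of the order of a negative power of $\log(1/h)$. So $\Phi(K_i)$ contains the radial projection of $z$, which is within $Ch^2$ of $z$.

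(c) Near $y_0$ we have $g(z)\ge c(|z|^2-\rho^2)^2$. The first claim follows from (5), with a ball $U$ that excludes the origin. The second follows from Lemma 2(a), because $|z|^2\in h^2\mathbb Z$ on the centered grid. ∎

Thus, for $d\ge3$ and under the condition in (c), centering the grid on the source lowers the order of convergence from $2d$ to $4$.

### C. Gaussian Sources

Let $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Assume that $k$ eigenvalues are larger than $\theta$ and the other $d-k$ are smaller, where $1\le k<d$. Let $V$ be the span of the eigenvectors with eigenvalue above $\theta$, and let $P$ project onto $V$. Define

$$N(t)=\min\{|m|:m\in\mathbb Z^d\setminus\{0\},\ |PQm|\le t\},\qquad\tau_h=h\sqrt{\log(1/h)} .$$

Minkowski's convex body theorem gives

$$N(t)\le Ct^{-k/(d-k)},\qquad0<t\le1. \tag{9}$$

**Theorem 4.** For this source there are constants $C_0,a_0,a_1>0$ such that, whenever $L\ge C_0\sqrt{\log(1/h)}$, every $Q$ satisfies

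$$\frac{c\,h^2}{N(a_0\tau_h)^2}\le\mathbb E_u\Delta\le\sup_u\bar\Delta\le\frac{C\,h^2}{N(a_1\tau_h)^2}.$$

*Proof.* Subscripts $1$ and $2$ denote components in $V$ and $V^\perp$. Let $\gamma_W$ be the centered Gaussian density on $V$ with covariance $W$, and put $S=\Sigma_1-\theta I$. Reverse water-filling gives $r^*=\mathcal N(0,S)$ on $V$, and

$$Z_{r^*}(x)=(2\pi\theta)^{k/2}\gamma_{\Sigma_1}(x_1)e^{-\beta|x_2|^2},\qquad-\log(1-g(y))=\frac{y_2^{\mathsf T}(\theta I-\Sigma_2)y_2}{2\theta^2}. \tag{10}$$

The $V$-marginal of $\Pi_y$ is $\mathcal N(y_1,\theta I)$.

**We first prove the lower bound.** Let $Y$ attain the minimum in (2). Expanding the definition of $\Pi_y$ gives

$$\Delta=\mathbb E\,\mathrm{KL}(P_{X|Y}\,\|\,\Pi_Y)-\mathbb E\log(1-g(Y)).$$

By (10), $\mathbb E|Y_2|^2\le C\Delta$. By data processing, the divergence of the law of $X_1$ from $P_{Y_1}*\mathcal N(0,\theta I)$ is at most $\Delta$. Pinsker's inequality then yields

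$$\big|\mathbb Ee^{i\xi_1\cdot Y_1}-e^{-\xi_1^{\mathsf T}S\xi_1/2}\big|\le e^{\theta|\xi_1|^2/2}\sqrt{2\Delta}.$$

Take $a_0=1/(2\pi\sqrt\theta)$, let $m$ attain $N(a_0\tau_h)$, and put $\xi=2\pi Qm/h$. Then $e^{\theta|\xi_1|^2/2}\le h^{-1/2}$. On the grid, $e^{i\xi\cdot Y}$ equals the constant $e^{2\pi im\cdot u}$. Moreover, $|e^{i\xi\cdot Y}-e^{i\xi_1\cdot Y_1}|\le|\xi||Y_2|$. If $\Delta\le h^2$, these facts give

$$\big|e^{2\pi im\cdot u}-e^{-\xi_1^{\mathsf T}S\xi_1/2}\big|\le\sqrt{2h}+C\,\frac{|m|\sqrt\Delta}{h}. \tag{11}$$

If $\Delta>h^2$, then (11) is trivial for $C\ge2$. For half of the shifts, $\cos(2\pi m\cdot u)\le0$, and the left side is at least $1$. This proves the lower bound.

**Next, we establish a summation formula.** Put $N=N(a_1\tau_h)$ and $w=h/N$, where $a_1\ge1$ is chosen below. By (9), $w\ge ch^d$. Let $\Xi$ be the set of frequencies $\xi\in2\pi Q\mathbb Z^d/h$ with $|\xi_2|\le1/w$.

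Distinct elements of $\Xi$ have $V$-components more than $2\pi a_1\sqrt{\log(1/h)}$ apart. Otherwise their difference would give $m\ne0$ with $|PQm|\le a_1\tau_h\le1/2$ and $|m|\le1/2+N/\pi<N$, contrary to the definition of $N$. For $a_1$ large, it follows that

$$\sum_{\xi\in\Xi\setminus\{0\}}e^{-\xi_1^{\mathsf T}W\xi_1/2}\le h^{2d}$$

for each of the matrices $W=S$, $W=2S$ and $W=S'=(S^{-1}+\theta^{-1}I)^{-1}$.

Let $\Psi\ge0$ be a Schwartz function on $V^\perp$ whose Fourier transform is supported in $\{|\xi_2|\le1/w\}$. Poisson summation over the infinite grid gives, uniformly in $u$ and $v\in V$,

$$h^d\sum_y\gamma_W(y_1-v)\Psi(y_2)=\big(1+O(h^{2d})\big)\int\Psi. \tag{12}$$

**We now construct a test channel on the infinite grid.** Fix a Schwartz probability density $\psi$ on $V^\perp$ with Fourier support in the unit ball, such as a normalized square of a band-limited function. Let $\psi_w=w^{k-d}\psi(\cdot/w)$, and define

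$$\lambda(y)=h^d\gamma_S(y_1)\psi_w(y_2),\qquad\tilde p(x_1)=\sum_y\lambda(y)\gamma_{\theta I}(x_1-y_1),$$

$$\mathbb P(Y=y\mid X=x)=\lambda(y)\gamma_{\theta I}(x_1-y_1)/\tilde p(x_1).$$

We have

$$\gamma_S(y_1)\gamma_{\theta I}(x_1-y_1)=\gamma_{\Sigma_1}(x_1)\gamma_{S'}(y_1-S\Sigma_1^{-1}x_1).$$

Applying (12) with $\Psi=\psi_w$ and $\Psi=|y_2|^2\psi_w$ therefore gives, uniformly in $x$,

$$\sum_y\lambda(y)=1+O(h^{2d}),\qquad\frac{\tilde p(x_1)}{\gamma_{\Sigma_1}(x_1)}=1+O(h^{2d}),\qquad\mathbb E\big[|Y_2|^2\mid X=x\big]\le Cw^2 .$$

Using the normalized $\lambda$ as a reference output law, we obtain

$$I(X;Y)\le\mathbb E\log\gamma_{\theta I}(X_1-Y_1)-\mathbb E\log\gamma_{\Sigma_1}(X_1)+Ch^{2d}.$$

Since $X_2$ is centered and independent of $Y$, comparison with (10) gives

$$I(X;Y)+\beta\,\mathbb E|X-Y|^2\le f^*+\beta\,\mathbb E|Y_2|^2+Ch^{2d}\le f^*+Cw^2 .$$

**It remains to truncate the grid and to let the slope vary.** When $|Y|>L$, replace $Y$ by a fixed node nearest to the origin. This does not increase the mutual information. It adds at most $\mathbb E[(|X|+1)^2;|Y|>L]$ to the distortion.

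The event $|Y_2|>1$ has conditional probability at most $Cw^2$ given $X$, so it contributes at most $Cw^2$. For the event $|Y_1|>L-1$, use $\mathbb P(Y=y)\le2\lambda(y)$ and $\gamma_S(y_1)\le Ce^{-c|y_1|^2}\gamma_{2S}(y_1)$. By (12), its probability is at most $Ce^{-c(L-1)^2}$, which is at most $h^{4d}$ for $C_0$ large. By Cauchy-Schwarz it contributes at most $Ch^{2d}$. Now (2) gives $\Delta\le Cw^2$.

These estimates are uniform for slopes $b$ in a small closed interval around $\beta$, on which $V$ does not change. On that interval,

$$\min_rF(r,b)=\tfrac k2\log b+b(\operatorname{tr}\Sigma_2-D)+\text{const},$$

which has a strict maximum at $\beta$. The concave function $\min_{r(G)=1}F(r,b)$ is within $Cw^2$ of it there. For small $h$, its global maximum therefore lies in the interval, and $\bar\Delta\le Cw^2$. ∎

**Corollary 1.** Under the assumptions of Theorem 4, put $\epsilon_h=\big(h^{2d}\log^k(1/h)\big)^{1/(d-k)}$.

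(a) Every orientation satisfies $\mathbb E_u\Delta\ge c\epsilon_h$.

(b) For a random grid, $\epsilon_h/\Delta$ and $\bar\Delta/\epsilon_h$ are bounded in probability as $h\to0$.

(c) Let $Q=I$. If $\Sigma$ has rational entries and its characteristic polynomial is irreducible over $\mathbb Q$, then $c\epsilon_h\le\Delta\le\bar\Delta\le C\epsilon_h$ for every shift.

(d) Let $Q=I$. If $V^\perp$ contains a nonzero integer vector, then $\mathbb E_u\Delta\asymp h^2$.

(e) Let $Q=I$ and $d=2$. If the line $V$ has irrational slope with irrationality exponent $\mu\in[2,\infty]$, then
$$\liminf_{h\to0}\frac{\log\mathbb E_u\Delta}{\log h}=2+\frac2{\mu-1}.$$

*Proof.* Part (a) follows from (9).

For (b), inequality (3) gives $\mathbb P(N(t)\le s)\le Ct^ks^{d-k}$, which proves the upper bound. The left side of (11) is at least $|\sin(2\pi m\cdot u)|$, and $m\cdot u$ is uniform modulo one given $Q$. With (9), this proves the lower bound.

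For (c), choose an eigenvector whose entries are algebraic integers in the field generated by its eigenvalue. Its conjugates $v^{(1)},\dots,v^{(d)}$ form an eigenbasis. For an integer vector $m\ne0$, the product $\prod_jm\cdot v^{(j)}$ is the norm of a nonzero algebraic integer. Hence

$$|Pm|^k|m|^{d-k}\ge c.$$

This gives $N(t)\ge ct^{-k/(d-k)}$ and the upper bound. Together with (9), it also shows that the vector $m$ in (11) has $|Pm|\ge c\tau_h$. Thus $|\xi_1|\to\infty$, and the left side of (11) tends to $1$ uniformly in $u$.

In (d), $N$ is bounded.

In (e), if $\vartheta$ is the slope, then $|Pm|$ is proportional to $|m_1+\vartheta m_2|$. By definition, $\mu-1$ is the supremum of the exponents $s$ for which $|m_1+\vartheta m_2|\le|m|^{-s}$ infinitely often. Therefore $\liminf_{t\to0}\log N(t)/\log(1/t)=1/(\mu-1)$, and Theorem 4 applies. ∎

### D. Algorithm Complexity

We adopt the cost model of [6]. Integrals over the source are evaluated with $M$ nodes, and the error of that integration is not counted.

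**Corollary 2.** On a random grid, under the assumptions of Theorem 2 or Theorem 4, BA computes $f^*$ to accuracy $\varepsilon$ in $\tilde O(M\varepsilon^{-1-(d-k)/2})$ operations. In the setting of Theorem 3(a), the count is $\tilde O(M\varepsilon^{-3/2})$. Both statements hold with probability tending to one as $\varepsilon\to0$.

*Proof.* In the Gaussian case take $L=C_0\sqrt{\log(1/h)}$. By Theorem 2 or Corollary 1(b), a grid with $n=\tilde O(\varepsilon^{-(d-k)/2})$ nodes has error at most $\varepsilon/2$ with probability tending to one. Theorem 3(a) gives the same with $k=d-1$. BA needs $O(\log n/\varepsilon)$ iterations [22], each costing $O(Mn)$ operations. ∎

## V. Examples

**The uniform source on a ball.** This is the vector version of the test case in [6]. Let $X$ be uniform on the unit ball of $\mathbb R^j$, $j\ge1$, so that $\operatorname{Cov}X=\theta_0I$ with $\theta_0=1/(j+2)$. Put $a=j/2+1$ and $v=|y|^2/(2\theta_0)$. At $\theta=\theta_0$, the point mass at the origin gives

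$$g(y)=e^{-v}\sum_{i\ge2}\frac{v^i}{i!}\Big(1-\frac{a^i}{a(a+1)\cdots(a+i-1)}\Big)=\frac{v^2}{2(a+1)}+O(v^3).$$

This is positive for $v>0$, so the point mass is optimal.

As $\theta\uparrow\theta_0$, uniqueness and compactness show that $r^*$ tends weakly to this point mass. Then $g$ converges locally uniformly as an entire function of $v$. For $\theta$ slightly below $\theta_0$, it is therefore strictly convex in $v$ on a fixed interval $[0,v_0]$ and positive on the rest of the ball. Being nonnegative, it vanishes at only one radius in the ball. This radius is positive, because the point mass would violate (1).

So $r^*$ is uniform on one sphere, and $H$ has rank one there. Theorem 3(c) applies when $j\ge2$. For the ball in $\mathbb R^3$ at these slopes, the centered grid has order $4$, while the randomly shifted grid has order $6$ up to logarithms.

**Sharpness of Theorem 1.** For a source made of independent blocks, the Kuhn-Tucker conditions show that $r^*$ and $1-g$ are products. Call a uniform ball or interval *critical* if its coordinate variance equals $\theta$. Call it *supercritical* if the variance is slightly larger, as in the preceding example.

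For $1\le q<d$, take a supercritical ball in $\mathbb R^{d-q+1}$ and $q-1$ supercritical intervals. Then $H$ has rank $q$ and $r^*$ is $(d-q)$-regular. By Theorem 2, the exponent $2d/q$ is attained. For $q=d$, the two bounds of Theorem 1 already agree.

For $1\le q\le d$, take instead $d-q$ critical and $q$ supercritical intervals. Again $H$ has rank $q$. Near a support point $y_0$,

$$g\big(y_0+(z',z'')\big)\ge c(|z'|^4+|z''|^2),\qquad z'\in\mathbb R^{d-q},\ z''\in\mathbb R^q .$$

By (5), $\mathbb P(\Delta\le th^{4d/(d+q)})\le Ct^{(d+q)/4}$. Hence the exponent $4d/(d+q)$ cannot be increased.

For $(d,q)=(2,1)$, consider the event that the rows of the grid make an angle at most $\sqrt h$ with the critical axis and all pass at least $h/4$ from $y_0$. It has probability at least $c\sqrt h$. On this event every node satisfies $\sqrt h|z'|+|z''|\ge h/4$, so $\Delta\ge ch^2$ by Lemma 2(a). Thus $\mathbb E\Delta\ge ch^{5/2}$, and the exceptional exponent is also sharp.

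**A correlated Gaussian pair.** Let $\Sigma=\begin{pmatrix}2&1\\1&1\end{pmatrix}$ and $\theta=1$. The eigenvalues are $(3\pm\sqrt5)/2$. By Corollary 1(c), the ordinary square grid has error of exact order $h^4\log(1/h)$ for every shift. If the grid is turned to the principal axes, Corollary 1(d) shows that the shift-averaged error grows to order $h^2$.

## VI. Conclusion

Under squared error, the order of a uniform-grid scheme can depend on the position of the grid. For bounded sources at positive rate, a random grid beats second order exactly when the backward covariance reaches the water level in some direction at every reproduction point. For regular nondegenerate reproductions, and for the Gaussian sources treated here, the error is $n^{-2/q}$ up to logarithms, where $q$ is the codimension of the optimal reproduction.

We have not optimized the power of the logarithm in Theorems 2 and 3(a). Those results hold with high probability at each step $h$. We do not know whether almost every fixed position attains the same exponent simultaneously for all small $h$.
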